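\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Cond}{Condition}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Algor}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\ep}{\epsilon}
\newcommand{\sumn}{\sum_{t=1}^{n}}
\newcommand{\hSig}{\hat{\Sigma}}
\newcommand{\tSig}{\tilde{\Sigma}}
\newcommand{\bV}{\bm{V}}
\newcommand{\hbV}{\hat{\bm{V}}}
\newcommand{\cbV}{\check{\bm{V}}}
\newcommand{\hbep}{\hat{\bm{\ep}}}
\newcommand{\cbep}{\check{\bm{\ep}}}
\newcommand{\one}{\bm{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Proof of the Consistency of the\\ Linear Process Bootstrap Unit Root Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

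\begin{document}
\maketitle

\begin{abstract}
The linear process bootstrap unit root test of Zou and Politis is consistent under stationary, short-range dependent and invertible noise. The existing proof passes through two auxiliary bootstraps built from the true autocovariance matrix. This paper gives a direct proof. A deterministic lemma on the Cholesky factor of a banded Toeplitz matrix reduces the problem to Lyapunov's condition for independent summands. The argument also widens the admissible bandwidths from $O(n^{1/4})$ to $o(n^{1/2})$ and lets them depend on the data.
\end{abstract}

\section{Introduction}
The Phillips-Perron (PP) unit root test (Phillips \cite{phillips}, Phillips and Perron \cite{pp}) rejects too often under negative Moving Average (MA) noise. To reduce this distortion, Zou and Politis \cite{zp} calibrate the test with the Linear Process Bootstrap (LPB) of McMurry and Politis \cite{mp}. Their main result, Theorem 3.1 of \cite{zp}, says that the bootstrap reproduces the null distributions of the test statistics, whether or not the null is true.

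Their proof, the only one we know, introduces two further bootstrap samples that are whitened by the true autocovariance matrix. It splits the partial sum process into three parts and proves that each is tight. For the finite-dimensional limits it adapts the proof of Theorem 5 of \cite{mp}. Along the way, the estimated Cholesky factor must be compared with the true one. Such a comparison also appears in Jentsch and Politis \cite{jp}, where it costs a factor $\log^{2}n$.

We work with the estimated factor alone. If the estimated matrix has band width $m$, its banded Toeplitz structure forces the resampled innovations to have fourth moment $O_p(m)$. The bootstrap random walk is close to a walk with independent steps, and the Lyapunov ratio of that walk is $O_p(m^{2}/n)$. The classical invariance principle then applies. No auxiliary bootstrap, comparison with the true factor, tightness estimate, or earlier bootstrap theorem is needed. Besides textbook results, we quote only the Functional Central Limit Theorem (FCLT) for the original noise, which \cite{zp} also quotes.

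Several devices are borrowed. Approximating partial sums by a martingale goes back to Gordin \cite{gordin}; see Phillips and Solo \cite{ps} for linear processes and Park \cite{park} for the sieve bootstrap. Bounding the inverse of a band matrix through polynomials is the method of Demko, Moss and Smith \cite{dms}, carried over to inverse Cholesky factors by Benzi and T\r{u}ma \cite{bt}. The rank-one identity \eqref{eqn:shift} underlies fast Toeplitz factorization (see Bojanczyk et al.\ \cite{bbhs}). Our treatment of the sample autocovariances follows Wu \cite{wu}, Wu and Pourahmadi \cite{wp}, and \cite{mp}.

Section \ref{sec:PP} sets out the model and the PP statistics. Section \ref{sec:LPB} describes the bootstrap and states the results. The proofs are in the Appendix.

\section{Phillips-Perron Test}\label{sec:PP}
The setting is that of \cite{zp}. The observations satisfy
\begin{equation}\label{eqn:model}
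Y_t=\phi Y_{t-1}+V_t,\qquad t=1,\dots,n,
\end{equation}
where the noise obeys the following assumption.

\begin{Assump}\label{assump}
(i) \emph{(Stationarity and short-range dependence.)} $V_t=g(\dots,\ep_{t-1},\ep_t)$ for an i.i.d.\ sequence $\{\ep_t\}_{t\in\mathbb Z}$, with $EV_t=0$ and $EV_t^4<\infty$. Obtain $V_t^{\circ}$ from $V_t$ by replacing $\ep_0$ with an independent copy, and put $\delta(t)=(E|V_t-V_t^{\circ}|^4)^{1/4}$ and $\gamma(h)=EV_tV_{t-h}$. These satisfy $\sum_{t\ge0}\delta(t)<\infty$, $\sum_{h\ge0}h|\gamma(h)|<\infty$, and $\sigma^2:=\sum_{h\in\mathbb Z}\gamma(h)>0$.

(ii) \emph{(Invertibility.)} The function $f(\omega)=\sum_{h\in\mathbb Z}\gamma(h)e^{ih\omega}$ has no real zero.
\end{Assump}

\begin{Remark}
In \cite{zp}, part (i) is Assumption 2.1, and invertibility is imposed in the text that introduces it. The usual definition of invertibility implies (ii): if $\sum_j|\pi_j|<\infty$ and $\sum_j\pi_jV_{t-j}$ is a nondegenerate white noise, then $|\sum_j\pi_je^{ij\omega}|^2f(\omega)$ is a positive constant. The proof in \cite{zp} relies on invertibility. Its Lemma 6.2 asserts that the inverse autocovariance matrix is consistently estimated. This fails for $V_t=\ep_t+\ep_{t-1}$, where the true inverse has norm of order $n^2$ and the estimated inverse has norm $O_p(n)$. Spectral densities with zeros are covered by neither proof.
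\end{Remark}

Under the null $H_0$, $\phi=1$ and $Y_0=0$. Under the alternative $H_1$, $\phi<1$, the process $\{Y_t\}$ is a stationary solution of \eqref{eqn:model} on $\mathbb Z$, and $V_t$ is the error of the best linear prediction of $Y_t$ from $Y_{t-1}$. Thus $EY_{t-1}V_t=0$ under $H_1$, and $\gamma(0)=(1-\phi^2)EY_0^2$ gives $|\phi|<1$.

Let $\hat\phi$ be the least squares estimator in \eqref{eqn:model}, $\hat V_t=Y_t-\hat\phi Y_{t-1}$ the residuals, and $\tau$ the t-statistic for $\phi=1$. Put
$$T=(T_1,T_2,T_3)=\Big(n^{-1/2}Y_n,\ n^{-2}\sumn Y_{t-1}^2,\ n^{-1}\sumn V_t^2\Big).$$
Under $H_0$ we have $2\sumn Y_{t-1}V_t=Y_n^2-\sumn V_t^2$, so that
\begin{equation}\label{eqn:stat}
n(\hat\phi-1)=\frac{T_1^2-T_3}{2T_2},\qquad
\tau=\frac{T_1^2-T_3}{2s\sqrt{T_2}},\qquad
s^2:=\frac1n\sumn\hat V_t^2=T_3-\frac{(T_1^2-T_3)^2}{4nT_2}.
\end{equation}
Using the divisor $n-1$ in $s^2$ changes nothing below. Let $W$ denote standard Brownian motion.

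\begin{Lemma}[Wu \cite{wu}, Theorem 3]\label{lemma:FCLT}
Under Assumption \ref{assump}, $n^{-1/2}\sum_{t\le nu}V_t\Rightarrow\sigma W(u)$ in $D[0,1]$.
\end{Lemma}

With the ergodic theorem and continuous mapping, this gives under $H_0$
\begin{equation}\label{eqn:null}
T\Rightarrow T_\infty:=\Big(\sigma W(1),\ \sigma^2\int_0^1W(u)^2du,\ \gamma(0)\Big).
\end{equation}

\section{Linear Process Bootstrap Unit Root Test}\label{sec:LPB}
Bold letters denote column vectors, for example $\bV=(V_1,\dots,V_n)'$, and $\one$ is a vector of ones. Let $\Sigma=\operatorname{Var}(\bV)$, and let $\hSig$ be its estimator from Algorithm \ref{algor:matrix}. Write $\hSig=LL'$, where the Cholesky factor $L$ is lower triangular with positive diagonal. Probability and expectation given the data are written $P^*$ and $E^*$.

\begin{Algor}[Zou and Politis \cite{zp}]\label{algor:LPB}\emph{[The bootstrap test]}\\
Step 1: subtract from the residuals $\hbV$ their sample mean, and call the result $\cbV$.\\
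Step 2: put $\hbep=L^{-1}\cbV$ and $\cbep=(\hbep-\bar\ep\one)/\hat\sigma$, where $\bar\ep=n^{-1}\sumn\hat\ep_t$ and $\hat\sigma^2=n^{-1}\sumn(\hat\ep_t-\bar\ep)^2$.\\
Step 3: draw $\ep_1^*,\dots,\ep_n^*$ independently and uniformly from the entries of $\cbep$.\\
Step 4: put $\bV^*=L\bm\ep^*$ and $Y_k^*=\sum_{t=1}^{k}V_t^*$.\\
Step 5: compute $\hat\phi^*$, $\tau^*$ and $T^*$ from the starred series. Reject $H_0$ if $\hat\phi$ (or $\tau$) falls in the lower tail of the $P^*$-distribution of $\hat\phi^*$ (or $\tau^*$).
\end{Algor}

Ratios with a zero denominator may be defined arbitrarily, since the proofs show that they occur with probability tending to zero.

\begin{Algor}[McMurry and Politis \cite{mp}]\label{algor:matrix}\emph{[The matrix estimator]}\\
Fix $c_\kappa\ge1$ and an even function $\kappa$ with $|\kappa|\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-c_\kappa,c_\kappa]$. For a bandwidth $l>0$, put
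$$\hat\gamma(h)=n^{-1}\sum_{t=|h|+1}^n\hat V_t\hat V_{t-|h|},\qquad \tSig=\big[\kappa((i-j)/l)\,\hat\gamma(i-j)\big]_{i,j=1}^n.$$
Form $\hSig$ by keeping the eigenvectors of $\tSig$ and replacing each eigenvalue $d$ with $\max(d,\hat\gamma(0)/n)$.
\end{Algor}

\begin{Cond}\label{cond}
The bandwidth $l$, which may depend on the data, satisfies
$$r_n:=ln^{-1/2}+\sum_{h>l}|\gamma(h)|=o_p(1).$$
\end{Cond}

\begin{Remark}
Condition 3.1 of \cite{zp} requires $r_n=O(n^{-1/4})$, so it implies Condition \ref{cond} here. The latter holds whenever $l\to\infty$ and $l=o(n^{1/2})$.
\end{Remark}

Weak convergence \emph{in probability} has its usual meaning: every subsequence has a further subsequence along which the $P^*$-laws converge weakly for almost every realization of the data.

\begin{Lemma}\label{lemma:boot}
Under Assumption \ref{assump} and Condition \ref{cond}, $T^*\Rightarrow T_\infty$ in probability, both under $H_0$ and under $H_1$.
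\end{Lemma}

\begin{Theo}\label{theo:main}
Let Assumption \ref{assump} and Condition \ref{cond} hold, and let $P^{H_0}$ be the law of the unit root process with noise $\{V_t\}$. Whether the data come from $H_0$ or from $H_1$,
$$\sup_x|P^*(n(\hat\phi^*-1)\le x)-P^{H_0}(n(\hat\phi-1)\le x)|=o_p(1),$$
$$\sup_x|P^*(\tau^*\le x)-P^{H_0}(\tau\le x)|=o_p(1).$$
\end{Theo}

Since Condition \ref{cond} involves no rate, it is easy to check for the adaptive bandwidth used in \cite{zp}.

\begin{Algor}[Politis \cite{politis}]\label{algor:band}\emph{[The adaptive bandwidth]}\\
Fix $c>0$ and integers $K_n\to\infty$ with $K_n=o(\log n)$. Let $\hat l$ be the least integer $l\ge1$ such that
$$\max_{1\le k\le K_n}|\hat\gamma(l+k)|<c\,\hat\gamma(0)(\log n/n)^{1/2}.$$
\end{Algor}

\begin{Theo}\label{theo:band}
Under Assumption \ref{assump}, $\hat l$ satisfies Condition \ref{cond}. Hence Theorem \ref{theo:main} applies with $l=\hat l$.
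\end{Theo}

\begin{Remark}
Theorem 3.2 of \cite{zp} reaches this conclusion under extra moment and decay assumptions. It does not state that $K_n\to\infty$, but this cannot be dropped. If $K_n\equiv K$ and $V_t=\ep_t+\frac12\ep_{t-K-2}$, then $P(\hat l=1)\to1$, and the rule misses the correlation at lag $K+2$.
\end{Remark}

\section{Conclusion}
The consistency of the LPB unit root test follows from two facts: the estimated autocovariance matrix is consistent, and it is banded and Toeplitz with probability tending to one. The first fact fixes the limiting variance and keeps the matrix well conditioned. The second then yields Lyapunov's condition. For the finite-sample behavior of the test, see the simulations in \cite{zp}.

\section{Appendix}
Write $\|\cdot\|_p$ for the $\ell^p$ norm of a vector and for the induced matrix norm, $\|\cdot\|$ for $\|\cdot\|_2$, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes constants. A matrix is \emph{$m$-banded} if its $(i,j)$ entry vanishes whenever $|i-j|\ge m$. Put
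$$m=\lfloor c_\kappa l\rfloor+1,\qquad \mu=E^*\ep_1^{*4}\ge1,\qquad a=\tfrac12\min f>0,\qquad b=a+\max f.$$
Condition \ref{cond} gives $m=o_p(n^{1/2})$. Since $x'\Sigma x=(2\pi)^{-1}\int_{-\pi}^{\pi}|\sum_tx_te^{it\omega}|^2f(\omega)d\omega$, the eigenvalues of $\Sigma$ lie in $[2a,b-a]$. So if $\|\tSig-\Sigma\|\le a$ and $n\ge b/a$, the eigenvalues of $\tSig$ lie in $[a,b]$ and $\hat\gamma(0)/n\le a$. In that case
\begin{equation}\label{eqn:good}
\hSig=\tSig\text{ is Toeplitz and $m$-banded, with eigenvalues in }[a,b].
\end{equation}

We use the invariance principle for independent summands in Lyapunov's form (a special case of Billingsley \cite{bill}, Theorem 18.2). Let $X_{n1},\dots,X_{nn}$ be independent and centered. If $\sum_{j\le nu}EX_{nj}^2\to\sigma^2u$ for every $u\in[0,1]$ and $\sum_jEX_{nj}^4\to0$, then $\sum_{j\le nu}X_{nj}\Rightarrow\sigma W(u)$ in $D[0,1]$.

\begin{proof}[Proof of Lemma \ref{lemma:boot}]
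By Lemmas \ref{lemma:sample} and \ref{lemma:fourth} below, every subsequence has a further subsequence along which, almost surely,
$$\|\tSig-\Sigma\|\to0\qquad\text{and}\qquad m\mu/n\to0.$$
Fix such a realization. Then \eqref{eqn:good} holds for large $n$, and $L$ is $m$-banded by Lemma \ref{lemma:chol}. The $\ep_j^*$ are i.i.d.\ with mean $0$ and variance $1$. With $w=L'\one$, define
$$Z_k=E^*(Y_n^*\mid\ep_1^*,\dots,\ep_k^*)=\sum_{j\le k}w_j\ep_j^*.$$
Each $V_t^*$ is a linear combination of the $\ep_j^*$ with $t-m<j\le t$. Hence $Z_k-Y_k^*$ is the conditional expectation of $\sum_{k<t\le\min(k+m,n)}V_t^*$, and Jensen's inequality gives
\begin{equation}\label{eqn:approx}
E^*(Z_k-Y_k^*)^2\le bm=o(n),\qquad 0\le k\le n.
\end{equation}
For $k=\lfloor nu\rfloor$, the convergence $\|\hSig-\Sigma\|\to0$ yields
$$n^{-1}E^*Y_k^{*2}=n^{-1}E(V_1+\dots+V_k)^2+o(1)\to\sigma^2u.$$
By \eqref{eqn:approx}, $n^{-1}E^*Z_k^2\to\sigma^2u$ too. A column of $L$ has at most $m$ nonzero entries and norm at most $\sqrt b$, so $w_j^2\le bm$. Also $\sum_jw_j^2=\one'\hSig\one\le bn$. Therefore
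$$n^{-2}\sum_jE^*(w_j\ep_j^*)^4\le b^2m\mu/n\to0,$$
and the invariance principle gives $n^{-1/2}Z_{\lfloor nu\rfloor}\Rightarrow\sigma W(u)$.

Now $T_1^*=n^{-1/2}Z_n$, and the triangle inequality with \eqref{eqn:approx} gives
$$E^*\Big(\sqrt{T_2^*}-\Big(n^{-2}\sum_{k<n}Z_k^2\Big)^{1/2}\Big)^2\le n^{-2}\sum_{k<n}E^*(Z_k-Y_k^*)^2\le bm/n\to0.$$
So $(T_1^*,T_2^*)\Rightarrow(\sigma W(1),\sigma^2\int_0^1W^2)$ by continuous mapping.

Finally, $T_3^*=n^{-1}\bm\ep^{*\prime}G\bm\ep^*$, where $G=L'L$ has the same eigenvalues as $\hSig$. Its mean is $n^{-1}\tr\hSig\to\gamma(0)$, and its variance is
$$n^{-2}\Big((\mu-1)\sum_iG_{ii}^2+2\sum_{i\ne j}G_{ij}^2\Big)\le2\mu n^{-2}\|G\|_F^2\le2b^2\mu/n\to0.$$
Slutsky's theorem completes the proof.
\end{proof}

\begin{Remark}
The bootstrap FCLT of \cite[Lemma 3.1]{zp} is not needed, but it follows at once. A linear combination $R$ of the $\ep_j^*$ satisfies $E^*R^4\le3\mu(E^*R^2)^2$. Hence \eqref{eqn:approx} gives $n^{-2}E^*\max_k(Z_k-Y_k^*)^4\le3b^2m^2\mu/n=O_p(m^3/n)$. Thus $n^{-1/2}Y^*_{\lfloor nu\rfloor}\Rightarrow\sigma W(u)$ in probability if, in addition, $l=o_p(n^{1/3})$.
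\end{Remark}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The identities \eqref{eqn:stat} also hold for the starred quantities. Put $\lambda=\gamma(0)/\sigma^2$. By \eqref{eqn:null} and Lemma \ref{lemma:boot}, the two statistics converge in law to
$$\frac{W(1)^2-\lambda}{2\int_0^1W^2}\qquad\text{and}\qquad\frac{W(1)^2-\lambda}{2(\lambda\int_0^1W^2)^{1/2}},$$
both under $P^{H_0}$ and, in probability, under $P^*$. By P\'olya's theorem, it remains to check that these limits have no atoms.

Condition on the bridge $B(u)=W(u)-uW(1)$, which is independent of $W(1)$. The polynomial $q(z)=\int_0^1(B(u)+uz)^2du$ is almost surely positive on $\mathbb R$. The two limits can equal $x$ only if $W(1)$ is a root of $z^2-\lambda-2xq(z)$ or of $(z^2-\lambda)^2-4\lambda x^2q(z)$, respectively. Neither polynomial vanishes identically: take $z=\sqrt\lambda$ if $x\ne0$, and $z=0$ if $x=0$. So both events have probability zero.
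\end{proof}

\begin{Lemma}\label{lemma:sample}
Under Assumption \ref{assump}, and under either hypothesis, the following hold.
\begin{enumerate}
\item[(i)] $\|\hbV-\bV\|=O_p(1)$ and $\|\cbV-\bV\|=O_p(1)$.
\item[(ii)] $n^{1/2}|\hat\gamma(h)-\gamma(h)|\le\eta+\xi_h$ for $0\le h<n$, where $\eta=O_p(1)$ does not depend on $h$, and $E\xi_h^2\le C$ uniformly in $h$ and $n$.
\item[(iii)] Under Condition \ref{cond}, $\|\tSig-\Sigma\|=o_p(1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lemma:sample}]
Fix $h\ge0$ and let $\mathcal F_t$ be generated by $\{\ep_i\}_{i\le t}$. Then $V_tV_{t-h}-\gamma(h)=\sum_{j\ge0}D_{t,j}$, where
$$D_{t,j}=E(V_tV_{t-h}\mid\mathcal F_{t-j})-E(V_tV_{t-h}\mid\mathcal F_{t-j-1}).$$
For fixed $j$, the $D_{t,j}$ are orthogonal and distributed as $E(V_jV_{j-h}-V_j^\circ V_{j-h}^\circ\mid\mathcal F_0)$. By H\"older's inequality their $L^2$ norm is at most $(EV_0^4)^{1/4}(\delta(j)+\delta(j-h))$, where $\delta(t)=0$ for $t<0$. Summing over $t$ and then over $j$ gives
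\begin{equation}\label{eqn:moment}
E\Big(\sum_{t=1}^N(V_tV_{t-h}-\gamma(h))\Big)^2\le CN\qquad\text{for all }N\ge1,\ h\ge0.
\end{equation}

(i) We have $\|\hbV-\bV\|=|\sumn Y_{t-1}V_t|/(\sumn Y_{t-1}^2)^{1/2}$. Under $H_0$ this equals $|T_1^2-T_3|/(2\sqrt{T_2})$, which is $O_p(1)$ by \eqref{eqn:null}. Under $H_1$, $Y_{t-1}=\sum_{h\ge1}\phi^{h-1}V_{t-h}$ and $EY_{t-1}V_t=0$, so \eqref{eqn:moment} gives
$$\sumn Y_{t-1}V_t=\sum_{h\ge1}\phi^{h-1}\sumn(V_tV_{t-h}-\gamma(h))=O_p(n^{1/2}),$$
while $n^{-1}\sumn Y_{t-1}^2\to EY_0^2>0$ by ergodicity. This proves the first claim. Centering is an orthogonal projection, so $\|\cbV-\bV\|\le\|\hbV-\bV\|+n^{-1/2}|\one'\bV|=O_p(1)$.

(ii) Let $\hat\gamma_V(h)$ be $\hat\gamma(h)$ computed from $\bV$ in place of $\hbV$, and put $\xi_h=n^{1/2}|\hat\gamma_V(h)-\gamma(h)|$. Then $E\xi_h^2\le C$ by \eqref{eqn:moment} and the boundedness of $h\gamma(h)$. By the Cauchy-Schwarz inequality and (i),
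$$n^{1/2}|\hat\gamma(h)-\hat\gamma_V(h)|\le\eta:=n^{-1/2}\|\hbV-\bV\|\,(\|\hbV\|+\|\bV\|)=O_p(1).$$

(iii) Choose nonrandom $m_n=o(n^{1/2})$ with $P(m\le m_n)\to1$. The norm of a symmetric matrix is at most its largest absolute row sum. So when $m\le m_n$,
$$\|\tSig-\Sigma\|\le2n^{-1/2}\sum_{0\le h<m_n}(\eta+\xi_h)+4\sum_{h>l}|\gamma(h)|.$$
The right side is $o_p(1)$ by (ii) and Condition \ref{cond}.
\end{proof}

The next lemma is deterministic. For $x\in\mathbb R^n$, write $\Delta x=(x_2-x_1,\dots,x_n-x_{n-1})'$.

\begin{Lemma}\label{lemma:chol}
Let $A$ be an $n\times n$ symmetric $m$-banded Toeplitz matrix with eigenvalues in $[a,b]$, and let $L$ be its Cholesky factor. Then $L$ is $m$-banded and, with $C$ depending only on $a$ and $b$,
$$(i)\ \ \|L^{-1}\|_4^4\le Cm,\qquad(ii)\ \ \|\Delta L\one\|^2\le Cm.$$
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lemma:chol}]
Since $L=A(L')^{-1}$ and $(L')^{-1}$ is upper triangular, $L_{ij}=0$ for $i-j\ge m$. The singular values of $L$ lie in $[\sqrt a,\sqrt b]$, and hence so do its eigenvalues $L_{ii}$.

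(i) Expand
$$L^{-1}=L'A^{-1}=b^{-1}\sum_{k\ge0}L'(I-A/b)^k.$$
A row of $L'(I-A/b)^k$ has at most $2(k+1)m$ nonzero entries and Euclidean norm at most $\sqrt b\,(1-a/b)^k$. By the Cauchy-Schwarz inequality,
$$\|L^{-1}\|_\infty\le b^{-1/2}\sum_{k\ge0}\sqrt{2(k+1)m}\,(1-a/b)^k\le C\sqrt m.$$
The Riesz-Thorin theorem now gives $\|L^{-1}\|_4^4\le\|L^{-1}\|_2^2\,\|L^{-1}\|_\infty^2\le Cm$.

(ii) Let $L_-$ and $L_+$ be the upper left and lower right $(n-1)\times(n-1)$ blocks of $L$, and let $v=(L_{21},\dots,L_{n1})'$. The corresponding blocks of the Toeplitz matrix $A$ are equal, so
\begin{equation}\label{eqn:shift}
L_-L_-'=L_+L_+'+vv'.
\end{equation}
Hence the triangular matrix $M=L_-^{-1}L_+$ satisfies $\tr(MM')\le n-1$. Its diagonal entries are $M_{ii}=L_{i+1,i+1}/L_{ii}$. Using $1-x\le-\log x$ and telescoping,
$$\|M-I\|_F^2\le2\sum_{i=1}^{n-1}(1-M_{ii})\le2\log(L_{11}/L_{nn})\le\log(b/a).$$
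So $L_+-L_-=L_-(M-I)$ has squared Frobenius norm at most $b\log(b/a)$. It also has at most $m$ nonzero entries in each row. Since $\Delta L\one=v+(L_+-L_-)\one$, the Cauchy-Schwarz inequality gives $\|\Delta L\one\|\le\sqrt b+\sqrt{mb\log(b/a)}$.
\end{proof}

\begin{Lemma}\label{lemma:fourth}
Under Assumption \ref{assump} and Condition \ref{cond}, $\mu/m=O_p(1)$. Consequently $m\mu/n=o_p(1)$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lemma:fourth}]
By Lemma \ref{lemma:sample}(iii), we may work on the event \eqref{eqn:good} and apply Lemma \ref{lemma:chol} to $\hSig$. Lemma \ref{lemma:sample}(i), the inequality $\|x\|_4\le\|x\|$ and the ergodic theorem give, in probability,
$$n^{-1}\|\cbV\|^2\to\gamma(0),\qquad n^{-1}\|\cbV\|_4^4\to EV_0^4,\qquad n^{-1}\|\Delta\cbV\|^2\to E(V_1-V_0)^2\ge4a.$$
In particular, $|\bar\ep|\le n^{-1/2}\|\hbep\|\le(an)^{-1/2}\|\cbV\|=O_p(1)$. Apply $\Delta$ to the identity $\cbV=\hat\sigma L\cbep+\bar\ep L\one$. Since $\|\cbep\|=\sqrt n$, Lemma \ref{lemma:chol}(ii) yields
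$$n^{-1/2}\|\Delta\cbV\|\le2\sqrt b\,\hat\sigma+C|\bar\ep|\sqrt{m/n}=2\sqrt b\,\hat\sigma+o_p(1).$$
Thus $1/\hat\sigma=O_p(1)$. Centering at most doubles the $\ell^4$ norm, so Lemma \ref{lemma:chol}(i) gives
$$\mu=n^{-1}\|\cbep\|_4^4\le16\hat\sigma^{-4}n^{-1}\|L^{-1}\cbV\|_4^4\le Cm\,\hat\sigma^{-4}n^{-1}\|\cbV\|_4^4=m\,O_p(1).$$
The second claim follows because $m^2/n=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:band}]
Let $l_n=\lceil(n/\log n)^{1/2}\rceil$. Since $h\gamma(h)\to0$, we have $\sup_{h>l_n}|\gamma(h)|=o((\log n/n)^{1/2})$. In Lemma \ref{lemma:sample}(ii), $E\max_{1\le k\le K_n}\xi_{l_n+k}^2\le CK_n=o(\log n)$. Hence
$$\max_{1\le k\le K_n}|\hat\gamma(l_n+k)|=o_p((\log n/n)^{1/2}).$$
As $\hat\gamma(0)\to\gamma(0)>0$ in probability, $P(\hat l\le l_n)\to1$. Thus $\hat ln^{-1/2}=o_p(1)$.

Next fix $h\ge1$ with $\gamma(h)\ne0$. Once $K_n\ge h$, the event $\hat l<h$ implies $|\hat\gamma(h)|<c\,\hat\gamma(0)(\log n/n)^{1/2}$, so its probability tends to zero. By dominated convergence, $E\sum_{h>\hat l}|\gamma(h)|=\sum_{h\ge1}|\gamma(h)|P(\hat l<h)\to0$.
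\end{proof}

\end{document}
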